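\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,fullpage,dsfont}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\newcommand{\E}{\mathds{E}}
\newcommand{\N}{\mathds{N}}
\newcommand{\R}{\mathds{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sz}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent\emph{\textbf{#1}}}
\newcommand{\pf}{\medskip\noindent\emph{Proof}: }
\allowdisplaybreaks

\title{Combinatorial Bandits with Filtered Feedback and Hidden Rewards: A Classification of Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A searcher is often judged on the objects she misses, yet she observes only those she finds. We study the Combinatorial Multi-Armed Bandit (CMAB) problem with binomially filtered feedback when the reward is an arbitrary function of the true and filtered counts, and the joint law of the counts is restricted only by a moment bound. We determine the exponent of the minimax regret for every such problem with imperfect detection. The answer is an observability condition involving virtual filters, whose odds of missing an object are weighted sums of the odds of the real filters. For a broad class of rewards, including the event that no object escapes, the exponent is given by explicit linear-fractional programs. It takes every value in $[1/2,1)$ as a single detection probability varies. The proofs rest on an interpolation inequality for total variation under binomial thinning, and on a converse which turns any regret guarantee into finitely many unbiased estimators.
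\end{abstract}

\section{Introduction}

This paper classifies the minimax regret of CMAB problems in which heavy-tailed counts are seen through a binomial filter. Filtered feedback was introduced by \citet{Grant2017} as a model of imperfect search. An agent chooses a combination of cells, objects appear in them, and each object is detected with a known probability that depends on the combination. In that work, and in \citet{Grant2020} and \citet{Grant2021}, the agent is paid for what she detects, so she sees her own reward. We allow the reward to depend on the true counts as well, and ask how much the filter then costs her.

Our main result, Theorem 3, answers this question for arbitrary rewards and arbitrary dependence between cells. A detection probability $\gamma$ has \emph{miss odds} $(1-\gamma)/\gamma$. Give the combinations nonnegative weights of total at most one, and form the virtual filter whose miss odds are the weighted sums of theirs. When some combinations are tied for best, assign this filter the grade
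\[
\frac{\text{total weight}}{2+\text{weight on combinations outside the tie}}.
\]
The regret exponent is $1-\kappa^*$, where $\kappa^*$ is the supremum of the $\kappa$ for which every difference of tied rewards is a finite sum of terms with unbiased estimators under virtual filters of grade at least $\kappa$. The moment bound determines how fast these estimators may grow. Theorem 4 reduces the exponent to a finite calculation for natural search objectives, under any tail bound weaker than exponential. Proposition 5 shows that heavy tails are needed for the new rates in our examples.

With an unobserved reward the problem is one of partial monitoring. Finite games have regret of order $0$, $n^{1/2}$, $n^{2/3}$ or $n$, according to which reward differences have unbiased estimators \citep{Bartok2014}; \citet{Kirschner2020} give a linear counterpart. For infinite outcome spaces, \citet{Lattimore2022} expresses the exponent through a supremum of information ratios over priors, and constructs games with every exponent in $[1/2,1]$. \citet{Chen2024} give another variational description for convex model classes. These descriptions leave an infinite-dimensional optimisation to be solved for each game. We solve it for binomial filters, and recover a criterion of the kind available for finite games. Our starting point, Proposition 1, is a variational description in the same spirit, using the two-point method of \citet{Donoho1991} and elimination as in \citet{Bartok2012}. It serves only as a tool.

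The closest statistical work concerns lossy population recovery. \citet{Moitra2013} brought complex analysis to that problem. \citet{PSW2017} found the optimal rate for estimating the probability of a zero count from one thinned sample, by applying the three-lines theorem to generating functions; see also \citet{De2017} and \citet{PW2019}. We use their change of variable, and their method already covers the case of one cell, one filter and one value of the generating function. Our contribution is to treat arbitrary functionals and several filters on several cells, with some filters more expensive to use than others. The role of the miss odds as a noise level is also familiar from quantum tomography \citep{Butucea2007}.

Section 2 gives a motivating example and Section 3 defines the model. Section 4 presents the algorithm and the classification. Section 5 returns to the example and describes what remains open. The longer proofs are in the appendices.

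\section{Motivating Example - Search in Which Misses Matter}

\subsection{Problem Specification}

In each round a random number $X$ of objects arrive at a border crossing. They may travel in groups, so we assume only that $\E X^2\le1$. The agent can \emph{patrol}, detecting each object with probability $\gamma$ and earning 1 if none escapes. She can \emph{close} the crossing, observing nothing and earning a known amount $r_0\in(\gamma,1)$. She may also be able to \emph{audit}, which is to patrol with a better sensor at a cost of 2. An audit is never optimal, but it is informative.

\subsection{Link to Partial Monitoring}

The expected reward of a patrol is $\E\gamma^X$, and the agent is never told whether she has earned it. For $\gamma\ge1/3$ it has the bounded unbiased estimator $(2-1/\gamma)^Y$, where $Y$ is the number of detections. For $\gamma<1/3$ this estimator grows exponentially.

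Suppose that $\gamma=1/4$ and that audits detect with probability $1/2$. The finite theory suggests learning from audits, at regret $n^{2/3}$. We will see that patrols alone give exponent $13/18$, which is worse. Nevertheless the optimal exponent is $5/8$. Many poor observations and a few good ones are together polynomially more informative than either kind alone.

\section{Framework}

There are $k$ arms and a finite set $\cS$ of $m$ combinations. Each combination searches a subset of the arms, and we write $i\in S$ if $S$ searches arm $i$. Two combinations may search the same subset in different ways. Let $\N=\{0,1,\dots\}$.

In each round a vector of counts $X\in\N^k$ is drawn independently from an unknown law $\nu$. The agent selects $S\in\cS$ and observes $Y$, whose coordinates are conditionally independent with $Y_i\sim Bin(X_i,\gamma_{i,S})$. She earns $R_S(X,Y)$, for a known function $R_S$, but observes only $Y$. Put $\rho_S(x)=\E(R_S(X,Y)\mid X=x)$.

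\head{Assumption 1} - \emph{Imperfect Detection}: The $\gamma_{i,S}$ are known, with $0<\gamma_{i,S}<1$ for $i\in S$ and $\gamma_{i,S}=0$ otherwise.

\head{Assumption 2} - \emph{Tail Bound}: For known $u>0$ and $\Psi:\N\to[0,\infty)$ with $\Psi(0)=0$, the law $\nu$ belongs to
\[
\cM=\{\nu:\ \E_\nu\Psi(X_i)\le u\text{ for all }i\}.
\]

\head{Assumption 3} - \emph{Integrable Rewards}: For every $S$, $\sup_{\nu\in\cM}\E_\nu|\rho_S(X)|<\infty$.

\medskip
The \emph{moment class of order} $\alpha>0$ has $\Psi(x)=x^\alpha$. The moment class of order $0$ has $\Psi=0$ and contains all laws. Write $\sz{x}=1+\sum_ix_i$. For a moment class, Assumption 3 says exactly that $|\rho_S(x)|\le C\sz{x}^\alpha$, as one sees from laws supported on $\{0,x\}$. Throughout, $C$ denotes a positive constant which may change from line to line. It may depend on the problem and on fixed auxiliary parameters, but never on the horizon.

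Measures are row vectors and functions are column vectors, so $\nu f=\sum_x\nu(x)f(x)$. For a signed measure $\sigma$ let $\|\sigma\|_\beta=\sum_x|\sigma(x)|\sz{x}^\beta$ and $G_\sigma(z)=\sum_x\sigma(x)\prod_iz_i^{x_i}$.

For $q\in[0,\infty]^k$, let $T_q$ be the transition matrix of binomial filtering with detection probabilities $1/(1+q_i)$. Combination $S$ has miss odds $q_{i,S}=(1-\gamma_{i,S})/\gamma_{i,S}\in(0,\infty]$, and we write $T_S$ for $T_{q_S}$. Thus $Y$ has law $\nu T_S$. An identity $f=T_qg$ says that $g(Y)$ is an unbiased estimator of $f(X)$ under the filter $q$.

\section{F-Tie-Elimination}

We first give an algorithm whose regret is optimal up to a constant factor. We then determine its rate for arbitrary rewards, and finally make the rate explicit for search objectives.

\subsection{Regret Notation}

Let $r_\nu(S)=\nu\rho_S$, and let $S_t$ be the combination played in round $t$. The regret and the minimax regret are
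\[
Reg_{n,\nu}=n\max_Sr_\nu(S)-\E\sum_{t=1}^nr_\nu(S_t),\qquad Reg_n^*=\inf_{\text{policies}}\ \sup_{\nu\in\cM}Reg_{n,\nu}.
\]
We assume that no combination is optimal for all $\nu\in\cM$, since otherwise $Reg_n^*=0$.

The set $K=\{r_\nu:\nu\in\cM\}\subset\R^{\cS}$ is convex and bounded. Let $\ri K$ be its relative interior, and let $\Delta_{max}=\sup_{r\in K}\max_{A,B}(r(A)-r(B))$. For $r\in K$ let $N(r)$ be the set of optimal combinations. A \emph{tie} is a set $N=N(r)$ with $r\in\ri K$; it may be a singleton. A \emph{contest} is a pair $(N,f)$, where $N$ is a tie and $f=\rho_A-\rho_B$ for some $A,B\in N$.

With the convention $0/0=0$, define
\[
D_S(\nu,\nu')=\sum_y\frac{\big(\nu T_S(y)-\nu'T_S(y)\big)^2}{\nu T_S(y)+\nu'T_S(y)}.
\]
Let $e_n$ be the supremum of the $\varepsilon\ge0$ for which some contest $(N,f)$ and some $\nu,\nu'\in\cM$ satisfy
\begin{equation}\label{mod}
(\nu-\nu')f\ge\varepsilon,\qquad n\sum_{S\in N}D_S(\nu,\nu')+n\varepsilon\sum_{S\notin N}D_S(\nu,\nu')\le1.
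\end{equation}
The weights reflect that an agent with regret of order $n\varepsilon$ can afford $n$ plays inside a tie but only about $n\varepsilon$ outside it.

\subsection{General Algorithm Statement and Regret Bound}

We use the following classical result \citep[Section 16.4]{LeCam1986}. Suppose that two convex sets of laws on a countable space satisfy $\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2\ge h$ for all $P$ in the first and $P'$ in the second. Then some randomised test based on $M$ independent observations has error probability at most $e^{-Mh/2}$ throughout both sets. Algorithm 1 uses these tests, and never chooses an empty hypothesis.

\begin{algorithm}[ht]
\caption{F-Tie-Elimination}
\textbf{Inputs:} Horizon $n$ and accuracy $\varepsilon=2e_n$. Play stops after $n$ rounds.

\textbf{Initialisation Phase:} Set $K'=\ri K$. Let $j_0\in\N$ be least with $2^{j_0}\varepsilon\ge\Delta_{max}$.

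\textbf{Loop Phase:} For stages $j=j_0,j_0-1,\dots,0$:
\begin{enumerate}
\item For each ordered pair $(A,B)$, possibly with $A=B$, that lies in a tie $N(r)$ with $r\in K'$, pick one such tie $N$ and put $W=|N|+\varepsilon(m-|N|)$. For $\lceil8(j+1)4^{-j}nW\rceil$ rounds, independently play each $S\in N$ with probability $1/W$ and each $S\notin N$ with probability $\varepsilon/W$. From these observations $(S,Y)$, test
\[
H_0:\ r_\nu(A)\le r_\nu(B)\quad\text{against}\quad H_1:\ r_\nu(A)\ge r_\nu(B)+2^j\varepsilon.
\]
\item Intersect $K'$ with all the sets $\{r:r(A)>r(B)\}$ whose tests chose $H_1$, unless the result would be empty.
\end{enumerate}
\end{algorithm}

\head{Proposition 1}: Every policy has worst-case regret at least $ne_n/C$, and Algorithm 1 has regret at most $Cne_n$. Moreover $e_n\ge n^{-1/2}/C$. If each $\rho_S$ is a sum of functions of single coordinates, the same bounds hold when $\nu$ is restricted to laws in $\cM$ with independent arms.

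\pf See Appendix A.

\subsection{Arbitrary Rewards with Heavy Tails}

A \emph{blend} is a vector $p\in[0,1]^{\cS}$ with $|p|=\sum_Sp_S\le1$. Its odds, its growth allowance, and its grade at a tie $N$ are
\[
q(p)=\sum_Sp_Sq_S,\qquad \beta(p)=\alpha\Big(1-\frac{|p|}2\Big),\qquad \kappa_N(p)=\frac{|p|}{2+\sum_{S\notin N}p_S},
\]
where $0\cdot\infty=0$. The weights $p_S$ are not sampling frequencies, and the agent usually cannot operate the filter $T_{q(p)}$. The next lemma shows that the real filters nevertheless control it.

\head{Lemma 2}: Let $\alpha\ge0$, let $p$ be a blend, and let $q\in(0,\infty]^k$ satisfy $q_i>q_i(p)$ whenever $q_i<\infty$. There is a constant $C$ such that every $\sigma$ with $\|\sigma\|_\alpha<\infty$ satisfies
\[
\|\sigma T_q\|_{\beta(p)}\le C\,\|\sigma\|_\alpha^{1-|p|}\prod_{S:p_S>0}\|\sigma T_S\|_{\alpha/2}^{p_S}.
\]

\pf See Appendix B.

\medskip
Say that $p$ \emph{reveals} a function if that function equals $T_{q(p)}g$ for some $g$ with $|g(y)|\le C\sz{y}^{\beta(p)}$. For a contest $(N,f)$, let $\kappa(N,f)$ be the supremum of the $\kappa$ such that $f$ is a finite sum of functions, each revealed by some blend with $\kappa_N(p)\ge\kappa$. The zero blend reveals $f$, so $0\le\kappa(N,f)\le1/2$. The following is our main result.

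\head{Theorem 3}: Let $\cM$ be a moment class of any order $\alpha\ge0$, and let $\kappa^*$ be the minimum of $\kappa(N,f)$ over all contests. Then
\[
\limsup_{n\to\infty}\frac{\ln Reg_n^*}{\ln n}=1-\kappa^*.
\]

\pf Given a tie $N$ and $\kappa\in(0,1/2]$, put $b_S=1/2$ for $S\in N$ and $b_S=(1-\kappa)/2$ for $S\notin N$. Then
\begin{equation}\label{grade}
\kappa_N(p)\ge\kappa\iff b\cdot p\ge\kappa.
\end{equation}
The upper bound is trivial if $\kappa^*=0$. Otherwise fix $0<\kappa<\kappa^*$ and $0<\theta<1$. Suppose that (\ref{mod}) holds with $\varepsilon\ge n^{-\kappa}$, and let $\sigma=\nu-\nu'$. Then $D_S\le n^{-2b_S}$ and $\|\sigma\|_\alpha\le C$. Since $Y\le X$, the Cauchy--Schwarz inequality and the moment bound give
\begin{equation}\label{small}
\|\sigma T_S\|_{\alpha/2}\le C\sqrt{D_S}\le Cn^{-b_S}.
\end{equation}
Write $f$ as a finite sum of terms $T_{q(p)}g$, each revealed by a blend of grade at least $\kappa$. Apply Lemma 2 with the blend $\theta p$ and with $q=q(p)$, whose coordinates are positive by Assumption 1. As $\beta(p)\le\beta(\theta p)$,
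\[
|\sigma T_{q(p)}g|\le C\|\sigma T_{q(p)}\|_{\beta(\theta p)}\le Cn^{-\theta\,b\cdot p}\le Cn^{-\theta\kappa}.
\]
Hence $e_n\le Cn^{-\theta\kappa}$, and Proposition 1 gives the upper bound. The lower bound is proved in Appendix C. $\square$

\medskip
The three nontrivial classes of finite partial monitoring correspond to the simplest blends. Full weight on a tied combination has grade $1/2$, full weight on another combination has grade $1/3$, and the zero blend has grade $0$.

The theorem also covers the detection reward $\rho_S(x)=\sum_i\gamma_{i,S}x_i$ of \citet{Grant2017}, with $1<\alpha\le2$. Any decomposition of a nonzero linear function needs a term with $\beta(p)\ge1$, that is, $|p|\le2(1-1/\alpha)$. Placing this weight on $A$ reveals $\rho_A$. So $\kappa^*=1-1/\alpha$ whatever the detection probabilities, which is the heavy-tailed bandit rate of \citet{Bubeck2013}.

\subsection{Saturating Rewards}

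Call the rewards \emph{saturating} if, for some integer $\ell$, they depend only on the numbers $\min(Y_i,\ell)$ and $\min(X_i-Y_i,\ell)$. Examples are the events that something is present, that something is found, and that at most a given number of objects escape. Known costs may be subtracted.

For such rewards every contest has a representation
\begin{equation}\label{spec}
\sigma f=\sum_{z\in Z(f)}(\mathcal D_zG_\sigma)(z).
\end{equation}
Here $Z(f)\subset[0,1]^k$ is finite, and each $\mathcal D_z$ is a nonzero differential operator with constant coefficients, possibly of order zero, involving only coordinates with $z_i<1$.

To see this, expand $R_S$ in products over arms of $1$ and the indicators of $\{Y_i=j\}$, $\{X_i-Y_i=j\}$ and $\{Y_i=j,\,X_i-Y_i=j'\}$. On a searched arm, the conditional means of these indicators are multiples of derivatives of $z_i^{x_i}$ at $z_i=1-\gamma_{i,S}$, $\gamma_{i,S}$ and $0$ respectively. On an unsearched arm only constants and derivatives at $0$ occur. For instance, the event that no object escapes has probability $G_\nu(\gamma_{1,S},\dots,\gamma_{k,S})$.

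Put $w(z)=(1+z)/(1-z)$, with $w(1)=\infty$.

\head{Theorem 4}: Suppose that the rewards are saturating and that $\Psi(x)\le e^{o(x)}$. Then $Reg_n^*=n^{1-\kappa^\circ+o(1)}$, where
\begin{equation}\label{lp}
\kappa^\circ=\min_{(N,f)}\ \min_{z\in Z(f)}\ \max\bigg\{\frac{\sum_Sp_S}{2+\sum_{S\notin N}p_S}:\ p\text{ a blend},\ \sum_Sp_Sq_{i,S}\le w(z_i)\text{ for all }i\bigg\}.
\end{equation}

\pf See Appendix D.

\medskip
Assuming more moments therefore affects this exponent only by changing the set of ties. Tails as light as the Poisson behave differently.

\head{Proposition 5}: Suppose that $\ln\Psi(x)/x\to\infty$, and that each $\rho_S$ is bounded and depends only on the arms in $S$. Then $Reg_n^*=n^{1/2+o(1)}$.

\pf Let (\ref{mod}) hold, let $A\in N$, and let $\sigma$ be the marginal of $\nu-\nu'$ on the arms of $A$. The function $F(\zeta)=G_\sigma((1-\gamma_{i,A}+\gamma_{i,A}\zeta_i)_{i\in A})$ is entire. It is bounded on each fixed polydisc, uniformly in $\nu$ and $\nu'$. On the unit polydisc, $|F|\le\sqrt{2D_A}\le\sqrt{2/n}$.

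Fix $\theta\in(0,1)$ and $\varrho>1$ with $\varrho\ge3/\gamma_{i,A}$ for all $i\in A$. The three-circles theorem on lines through the origin, with radii $1$, $\varrho$ and $\varrho^{1/(1-\theta)}$, gives $|F|\le Cn^{-\theta/2}$ on the polydisc of radius $\varrho$. The same bound thus holds for $G_\sigma$ on the polydisc of radius 2, and Cauchy's estimates give $\|\sigma\|_0\le Cn^{-\theta/2}$. Applying this to both combinations in the contest yields $e_n\le Cn^{-\theta/2}$. Proposition 1 completes the proof. $\square$

\section{Discussion}

We can now solve the problem of Section 2. The only tie with more than one member consists of patrolling and closing. It has $f(x)=\pm(\gamma^x-r_0)$ and $Z(f)=\{\gamma,1\}$. Without audits, (\ref{lp}) gives the regret exponent
\[
\max\Big\{\frac12,\ 1-\frac{\gamma(1+\gamma)}{2(1-\gamma)^2}\Big\}.
\]
This equals $1/2$ for $\gamma\ge1/3$ and increases to $1$ as $\gamma$ decreases to $0$.

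At $\gamma=1/4$ the patrol has odds $3$, while $w(\gamma)=5/3$, and the exponent is $13/18$. Now allow audits with odds $1$. The best blend puts weight $1/3$ on the patrol and $2/3$ on the audit. Its grade is $3/8$, so the exponent falls to $5/8$. For Poisson counts with bounded mean, Proposition 5 bounds the exponent by $1/2$ for every $\gamma$. With perfect detection the agent sees her reward and the exponent is again $1/2$. The new rates thus need both filtering and heavy tails.

Blends also combine filters of which neither dominates the other. Take two cells and two allocations, with detection probabilities $(1/2,2/9)$ and $(2/9,1/2)$, and reward the event that nothing escapes. The odds are $(1,7/2)$ and $(7/2,1)$. Evaluating the first allocation requires $q(p)\le(3,11/7)$, which neither allocation satisfies with full weight. The blend $(1/5,4/5)$ has odds $(3,3/2)$ and does satisfy it. By symmetry the regret is $n^{1/2+o(1)}$.

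Several questions remain. Our results concern the exponent of $n$ for a fixed problem. We have not controlled the dependence on $k$ and $m$, and we do not claim that the tests in Algorithm 1 can be computed efficiently. If the arms are known to be independent, the upper bounds still hold, but we have matched them only for rewards that are additive across arms. Exactly exponential tails fall between Theorem 4 and Proposition 5 and are not classified here.

\appendix

\section{Proof of Proposition 1}

We use two elementary facts.

First, let $r\in K$, $r'\in\ri K$ and $S\in N(r')$. The half-open segment $(r,r']$ lies in $\ri K$, and along it the largest coordinate is piecewise affine with at most $m$ pieces. Choosing an optimal combination on each piece gives a \emph{chain} of at most $m$ steps from a combination optimal at $r$ to $S$. Any two consecutive members lie in $N(r'')$ for some $r''\in(r,r']$.

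Second, shrinking a pair $\nu,\nu'$ about its midpoint by a factor $\lambda\le1$ keeps it in $\cM$. It multiplies $(\nu-\nu')f$ by $\lambda$ and each $D_S$ by $\lambda^2$.

If $\nu f=0$ for every contest and every $\nu$, the chain would make a single combination optimal everywhere. Since $\nu f$ vanishes at the tie, some contest therefore has $(\nu-\nu')f>0$ for some pair. Shrinking this pair by $n^{-1/2}/C$, and using $D_S\le2$, shows that $e_n\ge n^{-1/2}/C$.

\medskip\noindent\emph{Upper bound.} Consider a test in stage $j$, with $\nu$ in $H_1$ and $\nu'$ in $H_0$. Shrink the pair by $2^{-j}$. As $\varepsilon>e_n$, the shrunken pair violates the second condition in (\ref{mod}). So the average of $D_S(\nu,\nu')$ under the sampling probabilities exceeds $4^j/(nW)$. The squared Hellinger distance between the two laws of $(S,Y)$ is at least half this average. The test therefore rejects a true hypothesis with probability at most $e^{-2(j+1)}$.

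Suppose that no such error occurs before stage $j$. Then $r_\nu$ satisfies all the strict inequalities chosen so far. Hence no update has been skipped, and $(r_\nu,r']\subset K'$ for every $r'\in K'$. If $j<j_0$, any two members of a surviving tie were tested in both orders in stage $j+1$, with outcome $H_0$. Their expected rewards thus differ by at most $2^{j+1}\varepsilon$. This also holds for $j=j_0$, by the choice of $j_0$. The chain shows that every member of a surviving tie is within $m2^{j+1}\varepsilon$ of optimal. The bound persists in all later stages, because $K'$ never grows.

Note that $\varepsilon\le4\Delta_{max}$, so $1\le W\le C$. Plays inside ties, up to the end of the stage containing the first error, cost at most
\[
C\sum_{j=0}^{j_0}\big(n(j+1)4^{-j}+1\big)2^j\varepsilon\le C(n\varepsilon+1).
\]
Later plays inside ties cost at most $\sum_jm^2e^{-2(j+1)}\,nm2^{j+1}\varepsilon\le Cn\varepsilon$ in expectation. In each round a play outside the current tie has probability at most $m\varepsilon$, and these plays cost at most $nm\varepsilon\Delta_{max}$ in total. Stage $0$ is long enough to exhaust the horizon. Since $n\varepsilon\ge1/C$, the regret is at most $Cne_n$.

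\medskip\noindent\emph{Lower bound.} For each tie $N$ fix $r^0\in\ri K$ with $N(r^0)=N$. Choose $0<\lambda\le1/(2k)$ and $\Delta>0$ so small that two conditions hold. The point $(r^0-\lambda r)/(1-\lambda)$ lies in $K$ for every $r\in K$. Throughout $r^0+\lambda(K-K)$, every $S\notin N$ is at least $\Delta$ from optimal.

Let (\ref{mod}) hold with $f=\rho_A-\rho_B$, and put $\bar\nu=(\nu+\nu')/2$. Choose $\tilde\nu\in\cM$ with $(1-\lambda)r_{\tilde\nu}+\lambda r_{\bar\nu}=r^0$, and set
\[
\nu_\pm=(1-\lambda)\tilde\nu+\lambda\bar\nu\pm\lambda(\nu-\nu')/4\ \in\cM.
\]
For every $S$, its gaps from optimality under $\nu_+$ and $\nu_-$ sum to at least
\[
r_{\nu_+}(A)+r_{\nu_-}(B)-2r^0(S)\ge\lambda\varepsilon/4.
\]
Since $\nu_-\ge\lambda(\nu+\nu')/4$, bounding relative entropy by the $\chi^2$ divergence gives
\[
KL(\nu_+T_S\,\|\,\nu_-T_S)\le\lambda D_S(\nu,\nu').
\]
Consider any policy. Either $Reg_{n,\nu_+}\ge\Delta n\varepsilon$, or under $\nu_+$ it plays outside $N$ at most $n\varepsilon$ times in expectation. In the second case, the chain rule and (\ref{mod}) bound the relative entropy between the two histories by $\lambda$. By Pinsker's inequality their total variation distance is at most $1/2$, so $Reg_{n,\nu_+}+Reg_{n,\nu_-}\ge n\lambda\varepsilon/8$. Letting $\varepsilon$ approach $e_n$ proves the lower bound.

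If the rewards are additive, replace each of $\nu_\pm$ by the product of its marginals. These products lie in $\cM$ and have the same expected rewards. The relative entropy for one round becomes a sum of $k$ marginal terms, each at most $\lambda D_S$. Since $k\lambda\le1/2$, the same argument applies. $\square$

\section{Proof of Lemma 2}

We embed the filters in a family of matrices depending holomorphically on a parameter. Consider one arm first. The map $w$ takes the unit disc to the right half-plane. For $a>0$ and $\re t>0$, define $\phi=\phi_{a,t}$ by $w(\phi(z))=aw(z)+t$. Explicitly,
\[
\phi(z)=1-\frac{2(1-z)}{\Theta(z)},\qquad\Theta(z)=(1-z)(aw(z)+t+1)=2a+(t+1-a)(1-z).
\]
Let $Q_{a,t}(x,y)$ be the coefficient of $z^y$ in $\phi(z)^x$, and let $P_t=Q_{1,t}$. Fix an integer $\ell\ge\alpha+1$. For $\xi\ge0$ define weights on $\N$ by
\[
\omega_\xi(y)=(1+\xi)^{-1/2}\Big(1+\frac{(y-\xi)^2}{1+\xi}\Big)^{-\ell}.
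\]
Since $1+y\le(1+\xi)(1+|y-\xi|/\sqrt{1+\xi})$, they satisfy
\begin{equation}\label{wmom}
\sum_y\omega_\xi(y)\sz{y}^{2\beta}\le C(1+\xi)^{2\beta},\qquad0\le\beta\le\alpha.
\end{equation}
The first estimate below uses a classical argument from the stability theory of difference schemes \citep[cf.][]{Thomee1965}.

\head{Lemma 6}: Fix $a>0$, $\eta>0$ and $q\in[0,\infty)$, and put $\gamma=1/(1+q)$. Uniformly over $x\in\N$, $\re t\ge\eta$ and $0\le\beta\le\alpha$, with $\tau=1+|t|$,
\begin{align}
\sum_y|Q_{a,t}(x,y)|^2/\omega_{x/a}(y)&\le C\tau^C,\label{l2}\\
\sum_y|Q_{a,t}(x,y)|\sz{y}^\beta&\le C\tau^C\sz{x}^\beta,\label{l1}\\
\omega_xT_q&\ge\omega_{\gamma x}/C.\label{dom}
\end{align}

\pf On the closed unit disc, $|\Theta|\ge|1-z|$ and $|\Theta|\ge2a-(\tau+a)|1-z|$. Hence $|\Theta|\ge1/(C\tau)$. So $\phi$ is holomorphic near the closed disc, and its derivatives of each fixed order are at most $C\tau^C$ on it.

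For $|\vartheta|\le\pi$ put $\psi(\vartheta)=e^{-\ii\vartheta/a}\phi(e^{\ii\vartheta})$. Since $\phi(1)=1$ and $\phi'(1)=1/a$, we have $\psi'(0)=0$ and $|\psi'(\vartheta)|\le C\tau^C|\vartheta|$. Also $w(e^{\ii\vartheta})=\ii\cot(\vartheta/2)$, so
\[
1-|\psi(\vartheta)|^2=\frac{4\re t}{|aw(e^{\ii\vartheta})+t+1|^2}\ge\frac{\vartheta^2}{C\tau^2}.
\]
Let $r\in\{0,\ell\}$. Each term in the $r$th derivative of $\psi^x$ is a constant times $x(x-1)\cdots(x-j+1)\psi^{x-j}$, times $j$ derivatives of $\psi$ of total order $r$. At least $2j-r$ of these are first derivatives. Its modulus is therefore at most
\[
C\tau^C(1+x)^j|\vartheta|^{\max(2j-r,0)}e^{-x\vartheta^2/(C\tau^2)}.
\]
The square of this bound has integral at most $C\tau^C(1+x)^{r-1/2}$. Since $\psi^x=\sum_yQ_{a,t}(x,y)e^{\ii(y-x/a)\vartheta}$, Parseval's identity gives
\[
\sum_y(y-x/a)^{2r}|Q_{a,t}(x,y)|^2\le C\tau^C(1+x)^{r-1/2}.
\]
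The two values of $r$ give (\ref{l2}). Then (\ref{l1}) follows from Cauchy--Schwarz and (\ref{wmom}).

For fixed $y$, the map $x'\mapsto\gamma T_q(x',y)$ is the law of a shifted negative binomial variable $X'$. It has mean $(y+1)/\gamma-1$ and variance $(y+1)(1-\gamma)/\gamma^2$. Thus
\[
\E(X'-x)^2\le C\big(1+x+(y-\gamma x)^2\big).
\]
We have $\omega_xT_q(y)=\E\omega_x(X')/\gamma$, and $\omega_x(x')$ is a decreasing convex function of $(x'-x)^2$. Jensen's inequality gives (\ref{dom}). $\square$

\medskip
Composing generating functions shows that $Q_{a,t}Q_{a',t'}=Q_{aa',at'+t}$. For $0<q<\infty$ we have $\phi_{1+q,q}(z)=1-\gamma+\gamma z$, so $T_q=Q_{1+q,q}$. Consequently
\begin{gather}
P_tP_{t'}=P_{t+t'},\qquad P_tT_q=Q_{1+q,\,q+t},\label{comp}\\
T_q=P_cQ_{1+q,\,q-c}\quad(0<c<q),\qquad P_t=T_qQ_{\gamma,\,\gamma(t-q)}\quad(\re t>q).\label{fact}
\end{gather}
The identity for $P_tT_q$ also holds at $q=0$. For several arms we take tensor products, with vector parameters. The bound (\ref{l1}) and these identities remain valid. We write $t\cdot t=\sum_it_i^2$, without conjugation.

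\medskip\noindent\emph{Proof of Lemma 2}: Replace $\sigma$ by its marginal on the arms with $q_i<\infty$. The left side is unchanged and no norm on the right increases. We may thus assume that $q$ is finite, and hence that $q_S$ is finite whenever $p_S>0$. For $c\in(0,\infty)^k$ and $\beta\in[0,\alpha]$ define
\[
M(c,\beta)=\sup_{\re t=c}|e^{t\cdot t}|\,\|\sigma P_t\|_\beta.
\]
By (\ref{l1}) and the Gaussian decay of $e^{t\cdot t}$ in imaginary directions, $M$ is locally bounded.

Let $g$ be finitely supported, complex valued and bounded by 1. The function
\[
(t,\beta)\mapsto e^{t\cdot t}\sum_y(\sigma P_t)(y)\sz{y}^\beta g(y)
\]
is holomorphic, with modulus at most $M(\re t,\re\beta)$. For real $v$, apply the three-lines theorem along
\[
\zeta\mapsto\big(c_0+\ii v+\zeta(c_1-c_0),\ \beta_0+\zeta(\beta_1-\beta_0)\big),\qquad0\le\re\zeta\le1.
\]
Taking suprema over $v$ and $g$ shows that $M$ is jointly log-convex. This is the convexity underlying the tube theorem of \citet{Bochner1938}.

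Choose a positive vector $h$ with $q(p)+h<q$ in every coordinate. By (\ref{l1}) and (\ref{fact}),
\begin{gather*}
M(h,\alpha)\le C\|\sigma\|_\alpha,\qquad M(q_S+h,\alpha/2)\le C\|\sigma T_S\|_{\alpha/2}\quad(p_S>0),\\
\|\sigma T_q\|_{\beta(p)}\le CM(q(p)+h,\beta(p)).
\end{gather*}
The point $(q(p)+h,\beta(p))$ is the convex combination of $(h,\alpha)$ and the points $(q_S+h,\alpha/2)$, with weights $1-|p|$ and $p_S$. Log-convexity gives the result. $\square$

\section{Proof of the Lower Bound in Theorem 3}

Fix a contest $(N,f)$ and $\kappa\in(0,1/2]$, with $b$ as in (\ref{grade}). For a law $\mu$ and a real signed measure $\sigma$ of total mass zero, put
\[
\chi_0^2=\sum_x\frac{\sigma(x)^2}{\mu(x)},\qquad\chi_S^2=\sum_y\frac{(\sigma T_S(y))^2}{\mu T_S(y)}.
\]

\head{Lemma 7}: Suppose that $e_n<n^{-\kappa}$ and $\chi_0<\infty$. Let $H\ge1$ satisfy $\E_\mu\Psi(X_i)^2\le H^2$ for all $i$. Then, with $C$ depending only on $m$ and $u$,
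\[
|\sigma f|\le Cn^{-\kappa}\max\Big\{H\chi_0,\ \sqrt H\max_Sn^{b_S}\chi_S\Big\}.
\]

\pf Assume $\sigma\ne0$. Put $\lambda=\min(1,u/3)/H$ and $1/h=\max\{\chi_0,\sqrt{2m\lambda}\max_Sn^{b_S}\chi_S\}$. With $\delta_0$ the point mass at zero, define the laws
\[
\nu_\pm=(1-\lambda)\delta_0+\lambda\,\frac{\mu+h|\sigma|\pm h\sigma}{1+h\|\sigma\|_0}.
\]
By Cauchy--Schwarz, $h\|\sigma\|_0\le1$ and $\E_{\nu_\pm}\Psi(X_i)\le3\lambda H\le u$, so $\nu_\pm\in\cM$. Moreover $D_S(\nu_+,\nu_-)\le2\lambda h^2\chi_S^2\le n^{-2b_S}/m$. The second condition in (\ref{mod}) therefore holds with $\varepsilon=n^{-\kappa}$, and the first must fail for both orders of the pair. Hence $\lambda h|\sigma f|\le|(\nu_+-\nu_-)f|<n^{-\kappa}$. $\square$

\medskip
Now suppose that the upper limit in Theorem 3 is less than $1-\kappa$ for some $\kappa>0$. By Proposition 1, $\kappa<1/2$ and $e_n<n^{-\kappa}$ for all large $n$. It suffices to show that $\kappa(N,f)\ge\kappa$. We will cut $f$ into pieces, bound each piece by Lemma 7, and reassemble the pieces into estimators.

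\medskip\noindent\emph{Step 1: the pieces.} Let $U_if$ be $f$ with its $i$th argument set to zero. On a single arm, $U=T_\infty$. Then $f=\sum_{J\subseteq\{1,\dots,k\}}f_J$, where
\[
f_J=\prod_{i\in J}(I-U_i)\prod_{i\notin J}U_i\,f.
\]
The constant $f_\emptyset$ is revealed by every blend. Fix $J\ne\emptyset$ and regard $f_J$ as a function on $\N^J$. Until the last paragraph, vectors of odds are restricted to $J$.

For $s\in\R^J$ and $c\in(0,\infty)^J$ define, entry by entry,
\[
\Pi_s=\int_{\R^J}e^{s\cdot t+t\cdot t}P_t\,dv,\qquad t=c+\ii v.
\]
This is a Gaussian-windowed transform of the kind used to study analytic singularities \citep{Sjostrand1982}. By (\ref{l1}) and Cauchy's theorem it does not depend on $c$. It is real, by the symmetry $v\mapsto-v$, and it is a tensor product over the arms. For $0\le\beta\le\alpha$ and positive vectors $h$,
\begin{equation}\label{pi}
\sum_y|\Pi_s(x,y)|\sz{y}^\beta\le C_ce^{s\cdot c}\sz{x}^\beta,\qquad\Pi_s=e^{s\cdot h+h\cdot h}P_h\Pi_{s+2h}.
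\end{equation}
Here $C_c$ is independent of $s$ and $x$. The identity follows on substituting $t+h$ for $t$.

In the double integral for $\Pi_s^2$, use $P_tP_{t'}=P_{t+t'}$ and integrate out the Gaussian in $t-t'$. This shows that $\Pi_s^2$ is a positive constant times $\int e^{s\cdot t+t\cdot t/2}P_t\,dv$. Fourier inversion then gives a constant $C_0>0$ such that
\begin{equation}\label{inv}
\int_{\R^J}e^{-s\cdot c}\,\Pi_s^2f_J(x)\,ds=C_0e^{c\cdot c/2}P_cf_J(x),
\end{equation}
whenever the left side converges absolutely. We have used that $P_tf_J(x)$ is continuous in $t$. Indeed $\phi_{1,t}$ is holomorphic near the closed disc, locally uniformly in $t$, so the row $P_t(x,\cdot)$ decays geometrically while $f_J$ grows polynomially. The same holds near $t=0$, where $\phi_{1,0}(z)=z$. Thus $P_cf_J\to f_J$ pointwise as $c\to0$.

\medskip\noindent\emph{Step 2: bounding the pieces.} Given $s$ and $x\in\N^J$, define product measures $\sigma$ and $\mu$ as follows. On an arm $i\in J$, their factors are $\delta_{x_i}\Pi_{s_i}(I-U)$ and the normalisation of $\omega_{x_i}+\delta_0$ respectively. On other arms both factors are $\delta_0$.

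Then $\sigma f=\Pi_sf_J(x)$ and $\sigma$ has total mass zero. Since $(I-U)U=0$, we have $\sigma T_S=0$ unless $S$ belongs to the set $\cS_J$ of combinations that search all of $J$. By (\ref{wmom}), we may take $H=C\sz{x}^\alpha$ in Lemma 7.

Consider one arm with odds $q\in[0,\infty)$. By (\ref{comp}),
\[
\Pi_sT_q=\int e^{st+t^2}Q_{1+q,\,q+t}\,dv.
\]
The integrand is holomorphic for $\re t>-q$, so we may move the contour to $\re t=c-q$ for any $c>0$. By (\ref{l2}) and Minkowski's inequality, row $x$ of this matrix has norm at most $C_ce^{s(c-q)}$ in $\ell_2(1/\omega_{\gamma x})$, and hence also in $\ell_1$. Now $(I-U)T_q=T_q(I-U)$, and multiplication by $I-U$ subtracts the total mass of the row times $\delta_0$. Using (\ref{dom}) and multiplying over arms, we obtain
\[
\chi_0\le C_ce^{s\cdot c},\qquad\chi_S\le C_ce^{s\cdot(c-q_S)}\quad(S\in\cS_J).
\]
Lemma 7 therefore gives
\begin{equation}\label{pre}
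|\Pi_sf_J(x)|\le C_ce^{s\cdot c}\max_p\exp\big\{(b\cdot p-\kappa)L+\beta(p)\ln\sz{x}-s\cdot q(p)\big\},
\end{equation}
where $p$ ranges over blends supported on $\cS_J$, and $L=\ln n$ with $n$ large. Every $L\ge0$ is within a bounded distance of such a value. So (\ref{pre}) holds for all $L\ge0$ after enlarging $C_c$.

The exponent is affine in $p$. By linear programming duality, taking the infimum over $L\ge0$ removes the first term and imposes the constraint $b\cdot p\ge\kappa$. Let $V$ be the finite set of vertices of the resulting polytope of blends. Then
\begin{equation}\label{piece}
|\Pi_sf_J(x)|\le C_c\max_{p\in V}e^{s\cdot(c-q(p))}\sz{x}^{\beta(p)}.
\end{equation}
If $V$ is empty, the infimum in (\ref{pre}) is zero, and (\ref{inv}) gives $f_J=0$. Otherwise every $p\in V$ has grade at least $\kappa$, and $q(p)$ has finite positive coordinates on $J$.

\medskip\noindent\emph{Step 3: reassembly.} Order $V$. Let $F_{p,s}(x)=\Pi_sf_J(x)$ if $p$ is the first maximiser in (\ref{piece}), and let $F_{p,s}(x)=0$ otherwise. This definition does not depend on $c$, and $\Pi_sf_J=\sum_{p\in V}F_{p,s}$.

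Fix $0<\theta<\lambda<1$ and put $h_p=\lambda q(p)$. For a small $\eta>0$, choose $c_i=\eta$ when $s_i\ge0$ and $c_i=1/\eta$ when $s_i<0$. Only finitely many vectors $c$ arise. If $\eta$ is small enough, (\ref{pi}) and (\ref{piece}) give, for all $p\in V$ and $h\in\{0,h_p\}$,
\begin{equation}\label{dec}
e^{s\cdot h}\,|\Pi_{s+2h}F_{p,s}(x)|\le Ce^{s\cdot(h+2c-q(p))}\sz{x}^{\beta(p)}\le Ce^{-\eta\sum_i|s_i|}\sz{x}^{\beta(p)}.
\end{equation}
The case $h=0$ lets us pass to the limit $c\to0$ in (\ref{inv}) by dominated convergence. With the identity in (\ref{pi}), this yields
\[
f_J=\frac1{C_0}\sum_{p\in V}\int\Pi_sF_{p,s}\,ds=\sum_{p\in V}P_{h_p}g_p,\qquad g_p=\frac1{C_0}\int e^{s\cdot h_p+h_p\cdot h_p}\,\Pi_{s+2h_p}F_{p,s}\,ds.
\]
The case $h=h_p$ of (\ref{dec}) justifies the interchange and gives $|g_p(x)|\le C\sz{x}^{\beta(p)}$.

Since $h_p>q(\theta p)$, (\ref{fact}) and (\ref{l1}) give $P_{h_p}g_p=T_{q(\theta p)}\tilde g_p$ with $|\tilde g_p(y)|\le C\sz{y}^{\beta(p)}\le C\sz{y}^{\beta(\theta p)}$. The function $\tilde g_p$ depends only on the arms in $J$, so this identity holds on $\N^k$ whatever the odds on the other arms. Thus $f_J$ is a finite sum of functions revealed by the blends $\theta p$, and $\kappa_N(\theta p)\ge\theta\kappa$. Summing over $J$ and letting $\theta\to1$ gives $\kappa(N,f)\ge\kappa$. $\square$

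\section{Proof of Theorem 4}

For $z\in Z(f)$ write $J=\{i:z_i<1\}$ and $\mathbf w=(w(z_i))_{i\in J}$. A blend is feasible in (\ref{lp}) exactly when it is supported on $\cS_J$ and $q(p)\le\mathbf w$ on $J$. In particular the maximum is attained.

\medskip\noindent\emph{Upper bound.} Assume $\kappa=\kappa^\circ>0$ and fix $\theta\in(0,1)$. Let (\ref{mod}) hold with $\varepsilon\ge n^{-\kappa}$, and put $\sigma=\nu-\nu'$. For each $z\in Z(f)$ take an optimal blend $p$. Choose $q$ with $\theta q_i(p)<q_i<w(z_i)$ on $J$ and $q_i=\infty$ elsewhere, and let $\gamma_i=1/(1+q_i)$.

We have $G_{\sigma T_q}(\zeta)=G_\sigma((1-\gamma_i+\gamma_i\zeta_i)_i)$. For $i\in J$, the inequality $w(1-2\gamma_i)=q_i<w(z_i)$ shows that $z_i$ corresponds to a point $\zeta_i\in(-1,1)$. Cauchy's estimates, followed by Lemma 2 and (\ref{small}) with $\alpha=0$, give
\[
|(\mathcal D_zG_\sigma)(z)|\le C\|\sigma T_q\|_0\le Cn^{-\theta\,b\cdot p}\le Cn^{-\theta\kappa}.
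\]
Summing in (\ref{spec}) yields $e_n\le Cn^{-\theta\kappa}$.

\medskip\noindent\emph{Lower bound.} If $\kappa^\circ=1/2$, Proposition 1 suffices. Otherwise take $(N,f)$ and $z$ attaining the minimum in (\ref{lp}), so that $J\ne\emptyset$. Fix $\kappa\in(\kappa^\circ,1/2)$.

As $p$ ranges over blends supported on $\cS_J$, the points $(b\cdot p-\kappa,\ \mathbf w-q(p))$ form a compact convex set disjoint from the nonnegative orthant. Some nonnegative vector therefore has negative inner product with all of them. Taking $p=0$ shows that its first coordinate is positive. After scaling, there are $s\in[0,\infty)^J$ and $\eta>0$ with
\begin{equation}\label{sep}
b_S-\kappa+s\cdot(\mathbf w-q_S)\le-2\eta\qquad\text{for all }S\in\cS_J\cup\{0\}.
\end{equation}
Here the index $0$ denotes the identity filter, with $b_0=0$ and $q_0=0$.

Let $j$ be a multi-index of highest total order in $\mathcal D_z$. Let $\ell$ exceed the orders of all the operators in (\ref{spec}). For a large constant $M$, put $\lambda=M/(M+1)$ and define a real signed measure $\sigma$ by
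\begin{align*}
G_\sigma(\zeta)&=\Phi(\zeta)\exp\Big\{-\ln n\sum_{i\in J}s_iw(\lambda\zeta_i)\Big\},\\
\Phi(\zeta)&=(\zeta-z)^j\prod_{i\in J}(1-\zeta_i)\prod_{z'\in Z(f)\setminus\{z\}}\Big(\sum_{i=1}^k(\zeta_i-z_i')^2\Big)^\ell.
\end{align*}
The factors $1-\zeta_i$ give $\sigma$ total mass zero, and give $\sigma T_S=0$ for $S\notin\cS_J$. The last product removes every term of (\ref{spec}) except the one at $z$. In that term only the derivative of order $j$ survives, and it must fall entirely on $(\zeta-z)^j$. As $w(\lambda z_i)\le w(z_i)$,
\begin{equation}\label{sig}
|\sigma f|\ge n^{-s\cdot\mathbf w}/C.
\end{equation}

Let $\mu$ have independent geometric coordinates of mean $M$. Since $\Psi(x)\le e^{o(x)}$, Lemma 7 applies with a constant $H$. Fix $S\in\cS_J\cup\{0\}$, with detection probabilities $\gamma_i$. On a searched arm, $\mu T_S$ is geometric with probabilities $\varrho_i^{-2y}/(1+\gamma_iM)$, where $\varrho_i^2=1+1/(\gamma_iM)$. On an unsearched arm it is $\delta_0$. Parseval's identity gives
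\[
\chi_S\le C\sup_{|\zeta_i|=\varrho_i,\ i\in S}\big|G_\sigma\big((1-\gamma_i+\gamma_i\zeta_i)_i\big)\big|.
\]
We have $\gamma_i\varrho_i\le\gamma_i+1/(2M)$. So for $i\in J$ the argument of $w$ stays in the closed disc with real diameter
\[
\big[\lambda(1-2\gamma_i-1/(2M)),\ \lambda(1+1/(2M))\big]\subset(-1,1).
\]
On this disc $\re w$ is least at the left endpoint, where it tends to $w(1-2\gamma_i)=q_{i,S}$ as $M\to\infty$. Fixing $M$ large enough therefore gives $\chi_S\le Cn^{-s\cdot q_S+\eta}$.

If $e_n<n^{-\kappa}$, Lemma 7 and (\ref{sep}) now give $|\sigma f|\le Cn^{-s\cdot\mathbf w-\eta}$. For large $n$ this contradicts (\ref{sig}). Hence $e_n\ge n^{-\kappa}$ for all large $n$. Letting $\kappa$ decrease to $\kappa^\circ$ and applying Proposition 1 completes the proof. $\square$

\end{document}
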